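# PACE without Agreement: Local Stability of Peer-Aware Learning in Linear Incomplete-Information Differential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study Peer-Aware Cost Estimation (PACE), a learning scheme for two-player linear quadratic differential games with private costs. We ask whether it survives a small violation of its assumption that both agents start from the same estimates. PACE was designed to improve on a baseline in which each agent treats its peer as a fully informed expert. We show that this baseline is PACE itself, restricted to an invariant subspace. To first order at the true costs and a regular equilibrium, the disagreement between two PACE agents evolves exactly as the error of the baseline. In a repeated task, PACE is therefore locally exponentially stable only if the baseline is.

We then consider games with $n$ states, $m<n$ inputs per agent, and at most $m(n-m)$ unknown weights per agent. In almost every such game, every stabilizing linear feedback Nash equilibrium admits an open set of repeated tasks on which agreement is essential. On these tasks PACE converges locally from agreeing guesses at small learning rates, but once the guesses may differ it is unstable for every learning rate and history size.

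Finally, at a regular equilibrium with identifiable weights, we characterize when a smooth, time-invariant, finite-memory update shared by both agents can restore local exponential convergence. The condition holds in almost every game above, and whenever it holds, no history stack is needed.

## 1. Introduction

Linear quadratic (LQ) differential games are a standard model for agents that steer one system with different objectives. When the costs are known, feedback Nash equilibria solve coupled Riccati equations (Başar and Olsder, 1998). When the costs are private, each agent must infer its peer's cost from behavior that also reflects the peer's own mistakes. The *expert-peer approximation* ignores those mistakes and assumes that the peer is fully informed.

Soltanian and Zhang (2025a) proposed PACE to remove this bias. Each agent estimates its peer's cost and also simulates the peer's estimator. Their experiments show a wider stability region for PACE than for the approximation. Their Remark 1 supplies the premise on which the method rests: agents that start from the same estimates keep the same estimates forever.

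In this paper, we ask what happens if the agents *almost* agree. Does the disagreement die out? The question matters even with a common prior, since one private measurement error separates the two copies of the estimator.

The answer comes from a simple feature of PACE. An agent updates its model of what the peer believes about it using only its own actions. Nothing in that update checks whether the peer really holds the modeled belief. Once the model reaches the truth, the agent is treating its peer as an expert.

**Contributions.** **(1) Disagreement Follows the Expert-Peer Dynamics.** At the true costs and a regular equilibrium, the linearization of PACE is the direct sum of those of agreeing PACE and the expert-peer approximation (Theorem 1). For repeated tasks with identifiable weights, this gives an exact test of local exponential stability (Theorem 2). **(2) Generic Failure.** If each agent has at most $m(n-m)$ unknown weights, almost every game has, at each equilibrium, an open set of repeated tasks on which no learning rate or history size makes PACE stable (Theorem 3). **(3) An Exact Condition for Repair.** At a regular equilibrium with identifiable weights, one determinant condition is the only obstruction to repairing PACE locally by changing its shared belief update (Theorem 4).

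## 2. Related Works

**Learning from a Learning Peer.** Liu et al. (2016) compared expert-peer and peer-aware inference for agents minimizing an immediate cost. PACE and its nonlinear extension N-PACE (Soltanian and Zhang, 2025a,b) are the closest works to ours. Both use common initial estimates and treat the expert-peer approximation as a separate, competing method. To our knowledge, the stability of the agreement itself has not been analyzed. We do not use the convergence theorem of the PACE paper.

**Games with Mismatched Beliefs.** Khan et al. (2025) infer agents' conflicting estimates of one another from an outside observer's position. Yildirim et al. (2026) certify stability of the state when controllers use fixed, misspecified games. Wu et al. (2021) study best responses to a shared Bayesian belief. Chu et al. (2026) prove convergence of opponent-unaware learners in stochastic LQ games under a contraction condition on best responses. Our Example 2 shows that PACE can fail at a unique equilibrium where best-response iteration converges locally.

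**Stabilization and Learnability.** Index $+1$ is a classical necessary condition for learnability in generic finite games (Demichelis and Ritzberger, 2003), and Du (2026) proves a converse for generic symmetric games. Toonsi and Shamma (2023, 2025) relate learning to strong and simultaneous stabilization. Our impossibility arguments use the same kind of determinant parity, which goes back to Youla et al. (1974). Here the obstruction applies only when the cost model is invariant under the linearized best response.

Two other ideas are borrowed. Studying the difference between identical systems driven by one signal is standard in synchronization (Pecora and Carroll, 1990). Destabilizing a semi-gradient method through the choice of data is familiar from off-policy temporal-difference learning (Baird, 1995; Tsitsiklis and Van Roy, 1997).

## 3. Preliminaries

**Problem Statement.** Two agents observe the state of
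$$\dot x=Ax+B_1u_1+B_2u_2,\qquad x\in\mathbb R^n,\quad u_k\in\mathbb R^m,$$
where the matrices are known and each $B_k$ has rank $m$. Agent $k$ minimizes
$$\int_0^\infty \big(x^\top Q_k(\theta_k^*)x+\|u_k\|^2\big)\,dt,\qquad Q_k(\theta_k)=\sum_{l=1}^p\theta_{k,l}W_{k,l}.$$
The symmetric matrices $W_{k,l}$ are known, and the weights $\theta_k^*\in\mathbb R^p$ are private. We assume $Q_k(\theta_k^*)\succ0$, so positivity constraints on estimates are inactive near the truth. We write $-k$ for the peer of $k$, and use Frobenius inner products and adjoints.

**Nash Equilibrium.** The best response to $u_{-k}=-K_{-k}x$ has gain $b_k(\theta_k,K_{-k})=B_k^\top P_k$, where $P_k$ is the stabilizing solution of
$$(A-B_{-k}K_{-k})^\top P_k+P_k(A-B_{-k}K_{-k})-P_kB_kB_k^\top P_k+Q_k(\theta_k)=0. \tag{1}$$
An *equilibrium* is a pair with $K_k^*=b_k(\theta_k^*,K_{-k}^*)$ for both $k$. Its closed-loop matrix $F=A-B_1K_1^*-B_2K_2^*$ is Hurwitz.

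**Sensitivities of the Coupled Riccati Equations.** Let $\operatorname{Lyap}(Z)$ be the solution $Y$ of $F^\top Y+YF+Z=0$. By the implicit function theorem, $b_k$ is analytic near the equilibrium. Differentiating (1) gives its partial derivatives in $\theta_k$ and $K_{-k}$:
$$D_k\eta=B_k^\top\operatorname{Lyap}(Q_k(\eta)),\qquad J_k\Delta=-B_k^\top\operatorname{Lyap}\big(P_kB_{-k}\Delta+\Delta^\top B_{-k}^\top P_k\big). \tag{2}$$
Set $D=\operatorname{diag}(D_1,D_2)$ and $J(\Delta_1,\Delta_2)=(J_1\Delta_2,J_2\Delta_1)$. We call the weights *identifiable* if $D$ is injective, and the equilibrium *regular* if $I-J$ is invertible.

A regular equilibrium extends to an analytic branch of equilibria $\kappa(\theta)=(\kappa_1(\theta),\kappa_2(\theta))$ for $\theta$ near $\theta^*$. Its derivative satisfies
$$E:=\kappa'(\theta^*)=(I-J)^{-1}D,\qquad JE=E-D. \tag{3}$$
Both agents use this branch, so equilibrium selection is never a source of disagreement.

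## 4. PACE without Common Initial Estimates

### PACE: Policy Update

Agent $i$ holds a pair $\theta^i(t)=(\theta_1^i(t),\theta_2^i(t))$. The component $\theta^i_{-i}$ estimates the peer's weights, and $\theta_i^i$ models the peer's estimate of agent $i$. Each agent predicts its peer's gain from its own pair and best responds with its true cost:
$$K_k(t)=b_k\big(\theta_k^*,\kappa_{-k}(\theta^k(t))\big). \tag{4}$$

### PACE: Belief Update

For a candidate weight vector $\vartheta$ and a stored step $\tau$, agent $i$ mispredicts the gain of agent $k$ by
$$\Delta_k^i(\vartheta,\tau)=b_k\big(\vartheta,\kappa_{-k}(\theta^i(\tau))\big)-K_k(\tau). \tag{5}$$
The resulting trajectory error obeys $\dot e=Ae+B_k\Delta_k^ix$. It can be computed from the observed states and the agent's own input. With learning rate $\alpha>0$, the update is
$$\theta_k^i(t+1)=\theta_k^i(t)-\alpha\nabla\mathcal L^i_{k,t}\big(\theta_k^i(t)\big),\qquad i,k\in\{1,2\}. \tag{6}$$
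The loss $\mathcal L^i_{k,t}(\vartheta)$ is a quadratic form in the residuals (5) of the last $N$ steps. The form is the same for both values of $i$ and depends smoothly on the gains played so far.

Taking the mean of $\|e\|^2$ over a sliding window of one trajectory gives Algorithm 1 of Soltanian and Zhang (2025a). We have only kept separate notation for the two agents' estimates.

**Definition 1.** *Agreeing PACE* is PACE started with $\theta^1(0)=\theta^2(0)$. In the *expert-peer approximation*, agent $i$ holds only $\theta^i_{-i}$. It plays its part of the equilibrium for the weights $\theta_i^*$ and $\theta^i_{-i}$. It updates $\theta^i_{-i}$ by (6), using the residuals $b_{-i}(\vartheta,K_i(\tau))-K_{-i}(\tau)$.

This is the baseline of Remark 2 in the PACE paper, with its policy written out as in Soltanian and Zhang (2025b).

### The Dynamics of Disagreement

We use as coordinates the *self-model error* $c$ and the *disagreement* $d$:
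$$c=(\theta_1^1-\theta_1^*,\ \theta_2^2-\theta_2^*),\qquad d=(\theta_1^2-\theta_1^1,\ \theta_2^1-\theta_2^2).$$
The *truth* is the point $c=d=0$.

**Theorem 1.** *Consider PACE near a regular equilibrium, with any learning rate, history size, and loss of the form above.*

*(a) The sets $\{d=0\}$ and $\{c=0\}$ are invariant. On the first, $c$ is the error of agreeing PACE. On the second, PACE is exactly the expert-peer approximation, and $d$ is its error.*

*(b) Let $\Phi_t^{\rm ag}$ and $\Phi_t^{\rm ex}$ be the Jacobians, at the truth, of the maps from initial error to error at step $t$ for these two algorithms. For each fixed $t$, as $\varepsilon=\|c(0)\|+\|d(0)\|\to0$,*
$$c(t)=\big(\Phi_t^{\rm ag}+O(\varepsilon)\big)c(0),\qquad d(t)=\big(\Phi_t^{\rm ex}+O(\varepsilon)\big)d(0).$$

*Proof.* See Appendix A. The invariance of $\{d=0\}$ is Remark 1 of the PACE paper.

To study convergence we need continuing excitation, which a single decaying trajectory does not provide. We therefore use repeated trials, in the spirit of the repetitive task in the PACE paper's second experiment.

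**Definition 2.** A *task* is a pair $(X,h)$, with $X\in\mathbb R^{n\times n}$ invertible and $h>0$. At each step the agents hold their gains $K=(K_1,K_2)$ fixed and run the system for time $h$ from each column of $X$. They then update once, with
$$\mathcal L^i_{k,t}(\vartheta)=\frac1{2N}\sum_{\tau=t-N+1}^t\big\langle\Delta_k^i(\vartheta,\tau),\,\Sigma_k(K(\tau))\,\Delta_k^i(\vartheta,\tau)\big\rangle.$$
Here the self-adjoint operator $\Sigma_k$ gives the normalized squared trajectory error:
$$\langle\Delta,\Sigma_k(K)\Delta\rangle=\frac3{h^3}\int_0^h\Big\|\int_0^s e^{A(s-r)}B_k\Delta\,e^{(A-B_1K_1-B_2K_2)r}X\,dr\Big\|^2ds. \tag{7}$$
The history stack is initially filled with copies of the first trial.

Every task is exciting: $\Sigma_k\succ0$, because the inner integral has derivative $B_k\Delta X$ at $s=0$. In a repeated task, PACE is a smooth map on the last $N$ estimates. *Stable* will mean that the truth is a locally exponentially stable fixed point of the relevant map.

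Put $\Sigma=\operatorname{diag}(\Sigma_1(K^*),\Sigma_2(K^*))$ and
$$G=D^\top\Sigma D,\qquad H=D^\top\Sigma E.$$
Let $\rho_{\rm ag}$ be the spectral radius of $I-\alpha G$. Let $\rho_{\rm ex}$ be the largest modulus of a root of
$$\chi(z)=\det\Big[z^{N-1}\big((z-1)I+\alpha G\big)+\frac\alpha N(1+z+\dots+z^{N-1})(H-G)\Big]. \tag{8}$$

**Theorem 2.** *Fix a task and a regular equilibrium with identifiable weights.*

*(a) Agreeing PACE is stable if and only if $\rho_{\rm ag}<1$, that is, $\alpha<2/\lambda_{\max}(G)$. The expert-peer approximation is stable if and only if $\rho_{\rm ex}<1$. PACE is stable if and only if both are.*

*(b) Fix $N$. If all eigenvalues of $H$ have positive real part, then $\rho_{\rm ex}<1$ for all small $\alpha$. If one has negative real part, then $\rho_{\rm ex}>1$ for all small $\alpha$, and for every $\alpha$ when $N=1$. If $\det H<0$, then $\rho_{\rm ex}>1$ for every $\alpha$ and every $N$.*

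*(c) If $\rho_{\rm ex}>1$ and $H$ is invertible, the truth has a neighborhood $U\subset\mathbb R^{4p}$ that PACE leaves from Lebesgue-almost every pair of initial guesses in $U$.*

*Proof.* See Appendix B.

**Remark 1.** Once the initial guesses may differ, modeling the peer's learning adds no pair $(\alpha,N)$ to the local stability region of the baseline. On the positive side, part (b) gives a local convergence guarantee that needs no common initial estimates.

### Generic Failure

The matrix $G$ is positive definite, whereas $H$ pairs two different sensitivities. With few unknown weights, the task can almost always be chosen to exploit this difference.

**Theorem 3.** *Let $1\le m<n$ and $1\le p\le m(n-m)$, and fix nonzero $\theta_1^*,\theta_2^*\in\mathbb R^p$. For Lebesgue-almost every game $(A,B_1,B_2,(W_{k,l}))$, every equilibrium is regular, has identifiable weights, and satisfies $\det H<0$ on a nonempty open set of tasks.*

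*On these tasks agreeing PACE is stable for all small $\alpha$. Yet for every $\alpha>0$ and every $N$, there is a neighborhood of the truth that PACE leaves from almost every pair of initial guesses in it.*

*Proof.* See Appendix C.

**Remark 2.** No strong coupling between the agents is required. Games with equilibria include an open set with Hurwitz $A$ and small costs, by the implicit function theorem at $P_1=P_2=0$. The tasks constructed in the proof are short, with initial states near a proper subspace. We do not claim that most tasks fail.

**Remark 3.** For $m=1$, the bound $p\le n-1$ is sharp. Take $p=n$ and $A$ Hurwitz. Choose the $W_{k,l}$ so that $D$ in (2) is invertible when $F=A$, and multiply them by a small $\epsilon>0$. At the equilibrium with $P_k=O(\epsilon)$, we have $D^{-1}E=I+O(\epsilon)$. Hence, for every task,
$$G^{-1}H+H^\top G^{-1}=D^{-1}E+(D^{-1}E)^\top\succ0.$$
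By Lyapunov's theorem and Theorem 2, PACE is stable on each task for small $\alpha$. This inequality persists on an open set of games.

### Repairing the Belief Update

In a trial, the initial velocities determine $B_1K_1+B_2K_2$, so each agent can recover both gains. We now keep the policy (4) and allow any shared way of processing this information.

**Definition 3.** A *shared rule* consists of $C^1$ maps $f,g$ and finite-dimensional memories $\xi^i$, with
$$\xi^i(t+1)=f(\xi^i(t),K(t)),\qquad\theta^i(t)=g(\xi^i(t)).$$
It is *robust at $\theta^*$* if there is a $C^1$ map $\bar\xi$ with two properties for every $\theta$ near $\theta^*$. First, $g(\bar\xi(\theta))=\theta$. Second, when the true weights are $\theta$, the pair $(\bar\xi(\theta),\bar\xi(\theta))$ is a locally exponentially stable fixed point.

Thus one rule must learn all nearby costs, from memories that need not agree. PACE is a shared rule, with its estimates and history stack as memory.

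**Theorem 4.** *At a regular equilibrium with identifiable weights, a robust shared rule exists if and only if the following obstruction is absent:*
$$J(\operatorname{Im}D)\subseteq\operatorname{Im}D\quad\text{and}\quad\det\big((I-J)|_{\operatorname{Im}D}\big)<0. \tag{9}$$
*When it is absent, Algorithm 1 is robust for a suitable constant $\Lambda$ and all small $\alpha$. In the dimensions of Theorem 3, it is absent at every equilibrium of almost every game.*

*Proof.* See Appendix D.

> **Algorithm 1: Disagreement-tolerant update for agent $i$**
>
> **Initialize:** a private guess $\theta^i(0)$, and a shared linear map $\Lambda$ such that all eigenvalues of $\Lambda D$ and $\Lambda E$ have positive real part.
>
> **For each trial $t$:**
> 1. **Policy update:** play $K_i(t)$ from (4).
> 2. **Observation:** recover $K_{-i}(t)$ from the states.
> 3. **Belief update:** set $\theta^i(t+1)=\theta^i(t)-\alpha\Lambda\big(\kappa(\theta^i(t))-K(t)\big)$.

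**Remark 4.** In general $\Lambda$ is designed at nominal weights and works near them. If $[D\ \ E]$ is injective, the explicit choice $\Lambda=[I\ \ I]\,[D\ \ E]^+$ gives $\Lambda D=\Lambda E=I$. Each agent may evaluate this formula at its own current estimate. The Jacobian at the truth is unchanged, since the residual vanishes there, and all its eigenvalues equal $1-\alpha$.

## 5. Numerical Examples

Both examples are computed exactly.

### Example 1: A Scalar Game That Admits No Repair

Let $\dot x=5x+u_1+u_2$, with $Q_k=\theta_k$ and $\theta^*=(8,8)$. Then $K^*=(4,4)$ is an equilibrium, with $F=-3$, $D_k=1/6$ and $J_k=-4/3$.

For every task, $G=\gamma I$ with $\gamma>0$, and $H=\gamma(I-J)^{-1}$ has eigenvalues $3\gamma/7$ and $-3\gamma$. With $N=1$ and $\alpha=1/\gamma$, we get $\rho_{\rm ag}=0$ and $\rho_{\rm ex}=4$. Near the truth, agreeing agents converge quadratically, while a disagreement in the unstable direction quadruples at each step to first order. Since $D$ is invertible and $\det(I-J)=-7/9$, obstruction (9) holds.

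Here even changing the policy does not help, as long as both agents use the same smooth, time-invariant, finite-memory algorithm. Suppose they run
$$\xi^i(t+1)=f(\xi^i(t),K_{-i}(t),\theta_i),\qquad K_i(t)=g(\xi^i(t),\theta_i),$$
with common $C^1$ maps that may use the agent's true weight $\theta_i$. Suppose there is a $C^1$ family of fixed points with play $\kappa(\theta)$, and that $\xi^1=\xi^2$ at $\theta^*$. We claim that the fixed point at $\theta^*$ is not exponentially stable.

Write $M=f_\xi$, $\Gamma=f_K$ and $C=g_\xi$ there. The Jacobian splits into the blocks $M\pm\Gamma C$, and
$$\det(I-M\mp\Gamma C)=a\mp a',\qquad a=\det(I-M),\quad a'=C\operatorname{adj}(I-M)\Gamma.$$
Exponential stability makes both determinants positive, so $|a'|<a$. Differentiating agent 1's fixed-point equation in $\theta_2$ gives $\partial_{\theta_2}\kappa_1=(a'/a)\,\partial_{\theta_2}\kappa_2$. But (3) gives $\partial_{\theta_2}\kappa_1=-\frac43\partial_{\theta_2}\kappa_2\ne0$, a contradiction.

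### Example 2: Two Agents Moving a Mass

Consider a unit mass with $\dot x_1=x_2$ and $\dot x_2=u_1+u_2$, and let $Q_k=\operatorname{diag}(\theta_{k,1},\theta_{k,2})$. This is an undamped version of the PACE paper's human-robot model. Writing $K_k=[\sigma_k\ \ \mu_k]$, equation (1) reduces to
$$\theta_{k,1}=\sigma_k^2+2\sigma_k\sigma_{-k},\qquad\theta_{k,2}=\mu_k^2+2\mu_k\mu_{-k}-2\sigma_k. \tag{10}$$
The closed loop is Hurwitz exactly when $\sigma_1+\sigma_2>0$ and $\mu_1+\mu_2>0$.

Take $\theta_k^*=(1/27,\,19/36)$ for both agents. Subtracting their equations forces $\sigma_1=\sigma_2$ and then $\mu_1=\mu_2$. The unique equilibrium is therefore $K_k^*=[1/9\ \ 1/2]$.

Treat gains as column vectors, and write $E(\eta,-\eta)=(E_-\eta,-E_-\eta)$. Differentiating (10) gives
$$D_k=\begin{bmatrix}9/4&0\\9/4&1/2\end{bmatrix},\qquad J_k=-\frac12\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad E_-=\begin{bmatrix}9/2&0\\9&1\end{bmatrix}.$$
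The spectral radius of $J$ is $1/2$, so best-response iteration converges locally. Also, $H$ is invertible for every task.

Since $\Sigma_1=\Sigma_2$, the matrix $H$ preserves the vectors $(\eta,-\eta)$ and acts on them as $D_1^\top\Sigma_1E_-$. The vector $v=(3,-2)^\top$ is an eigenvector of $F$. For $X=[v\ \ v]$ and any $h>0$, formula (7) gives $\Sigma_1=\gamma vv^\top$ with $\gamma>0$. Hence
$$\operatorname{tr}(D_1^\top\Sigma_1E_-)=\gamma\,(9/4,\,-1)\cdot(-9/2,\,-2)=-\tfrac{65}8\gamma<0.$$

The trace stays negative for invertible $X$ near $[v\ \ v]$. Thus trials of any duration can make PACE unstable, for every $\alpha$ when $N=1$ and for all small $\alpha$ at any fixed $N$. Algorithm 1 repairs this example with $\Lambda=D^{-1}$, since $\Lambda D=I$ and $\Lambda E$ has eigenvalues $2$ and $2/3$.

## 6. Conclusion and Future Works

We showed that PACE contains the expert-peer approximation, and that the approximation governs small disagreements between PACE agents. In repeated tasks, any local stability advantage of PACE therefore depends on exact agreement. We also determined when a different shared update can remove this dependence.

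Our results are local and noiseless. It remains open where the estimates go after leaving the truth, and whether a disagreement-tolerant rule can keep the plant stable from distant initial guesses.

## References

- L. Baird (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- T. Başar and G. J. Olsder (1998). *Dynamic Noncooperative Game Theory*. SIAM.
- D. Chu, X. Gao, and Y. Zhang (2026). Learning under opponent unawareness in linear-quadratic stochastic games. arXiv:2608.08268.
- S. Demichelis and K. Ritzberger (2003). From evolutionary to strategic stability. *Journal of Economic Theory* 113.
- S. Du (2026). A note on learnable Nash equilibrium. arXiv:2606.22701.
- H. I. Khan, J. Li, and D. Fridovich-Keil (2025). Level-2 inverse games for inferring agents' estimates of others' objectives. arXiv:2508.03824.
- C. Liu, W. Zhang, and M. Tomizuka (2016). Who to blame? Learning and control strategies with information asymmetry. *American Control Conference*.
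- L. M. Pecora and T. L. Carroll (1990). Synchronization in chaotic systems. *Physical Review Letters* 64.
- S. Y. Soltanian and W. Zhang (2025a). PACE: A framework for learning and control in linear incomplete-information differential games. arXiv:2504.17128.
- S. Y. Soltanian and W. Zhang (2025b). Peer-aware cost estimation in nonlinear general-sum dynamic games for mutual learning and intent inference. arXiv:2504.17129.
- A. R. Sourour (1986). A factorization theorem for matrices. *Linear and Multilinear Algebra* 19, 141–147.
- S. A. Toonsi and J. S. Shamma (2023). Higher-order uncoupled dynamics do not lead to Nash equilibrium, except when they do. arXiv:2304.04282.
- S. A. Toonsi and J. S. Shamma (2025). Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874.
- J. N. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.
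- M. Wu, S. Amin, and A. Ozdaglar (2021). Multi-agent Bayesian learning with best response dynamics: Convergence and stability. arXiv:2109.00719.
- A. Yildirim, B. Collins, and B. L. Ferguson (2026). Stability despite misalignment: Model predictive game controllers with objective misspecifications. arXiv:2604.08303.
- D. C. Youla, J. J. Bongiorno, and C. N. Lu (1974). Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10.

## Appendix A: Proof of Theorem 1

**(a)** If $\theta^1(\tau)=\theta^2(\tau)$ up to step $t$, the agents have the same residuals and losses, so they make the same update. Hence $\{d=0\}$ is invariant, and $c$ is the common error on it.

By (4) and (5), $\Delta_k^k(\theta_k^*,\tau)=0$ for every $\tau$. The loss is a quadratic form in these residuals, so $\nabla\mathcal L^k_{k,t}(\theta_k^*)=0$. Hence $\{c=0\}$ is invariant.

On this set, the equilibrium property of $\kappa$ gives
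$$\kappa_i(\theta^i(\tau))=b_i\big(\theta_i^*,\kappa_{-i}(\theta^i(\tau))\big)=K_i(\tau).$$
So agent $i$ plays the expert-peer policy. Substituting this identity into (5) with $k=-i$ gives the expert-peer residual. Finally, $d=(\theta_1^2-\theta_1^*,\theta_2^1-\theta_2^*)$ on this set, which is the expert-peer error.

**(b)** For fixed $t$, the map $(c(0),d(0))\mapsto(c(t),d(t))$ is smooth near the origin. Denote its components by $c_t$ and $d_t$. By (a), $d_t(c,0)=0$ and $\partial_dd_t(0,0)=\Phi_t^{\rm ex}$. Therefore
$$d_t(c,d)=\Big(\int_0^1\partial_dd_t(c,sd)\,ds\Big)d=\big(\Phi_t^{\rm ex}+O(\varepsilon)\big)d.$$
The same argument applies to $c_t$, using $c_t(0,d)=0$ and $\partial_cc_t(0,0)=\Phi_t^{\rm ag}$. ∎

## Appendix B: Proof of Theorem 2

We use the standard fact that a fixed point of a $C^1$ map is locally exponentially stable if and only if its Jacobian has spectral radius below one.

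**(a)** Write $\tilde\theta^i=\theta^i-\theta^*$. To first order,
$$\Delta_k^i(\theta_k^i(t),\tau)=D_k\tilde\theta_k^i(t)+\big(JE\tilde\theta^i(\tau)\big)_k-\big(JE\tilde\theta^k(\tau)\big)_k.$$
All residuals vanish at the truth. The linearized gradient is therefore $D_k^\top\Sigma_k(K^*)$ applied to the average of this expression over the stack.

For $i=k$ the last two terms cancel, so $c(t+1)=(I-\alpha G)c(t)$. Now put $y=\theta^1-\theta^2=(-d_1,d_2)$. Subtracting the agents' linearized updates and using (3) gives
$$y(t+1)=(I-\alpha G)y(t)-\frac\alpha N(H-G)\sum_{l=0}^{N-1}y(t-l). \tag{11}$$
The companion matrix $\mathcal A$ of (11) has characteristic polynomial (8). The full Jacobian is thus a direct sum of blocks with spectral radii $\rho_{\rm ag}$ and $\rho_{\rm ex}$. By Theorem 1, these blocks are, up to the sign change in $d_1$, the Jacobians of the two restricted algorithms. The condition on $\alpha$ follows from $G\succ0$.

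**(b)** At $\alpha=0$, we have $\chi(z)=z^{2p(N-1)}(z-1)^{2p}$. As $\alpha\to0$,
$$\alpha^{-2p}\chi(1-\alpha w)\longrightarrow\det(H-wI)$$
locally uniformly in $w$. By Hurwitz's theorem, $2p$ roots have the form $1-\alpha\lambda+o(\alpha)$, where $\lambda$ runs over the eigenvalues of $H$. The other roots tend to zero. This proves the claims for small $\alpha$.

When $N=1$, the roots are exactly $1-\alpha\lambda$. Finally, $\chi$ is monic and $\chi(1)=\alpha^{2p}\det H$. If $\det H<0$, it has a real root greater than one.

**(c)** Let $\Psi$ be the PACE map on histories, centered at the truth, and let $\mathcal B$ be its Jacobian. Split the history space into the spectral subspaces $\mathcal U$ and $\mathcal V$ for eigenvalues of modulus $>1$ and $\le1$, respectively. Initial guesses correspond to constant histories.

We first show that some constant history $w$ lies outside $\mathcal V$. Otherwise $\mathcal V$ contains every $\bar y=(y,\dots,y)$ in the block $c=0$. By invariance it also contains
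$$\mathcal A\bar y-\bar y=(-\alpha Hy,0,\dots,0).$$
Since $H$ is invertible, it contains the whole first slot of that block. The matrix $\mathcal A$ shifts each slot to the next, modulo the first. So $\mathcal V$ contains the entire block, contradicting $\rho_{\rm ex}>1$.

Choose norms on the two subspaces and constants $a>b>1$ such that $\|\mathcal Bu\|\ge a\|u\|$ on $\mathcal U$ and $\|\mathcal Bv\|\le b\|v\|$ on $\mathcal V$. Rescale the first norm so that $\|w_{\mathcal U}\|\ge\|w_{\mathcal V}\|$, and use the maximum of the two norms. On a small closed ball, $\Psi-\mathcal B$ has Lipschitz constant $\epsilon<(a-b)/2$.

Suppose two points in the ball differ by $z$ with $\|z_{\mathcal U}\|\ge\|z_{\mathcal V}\|$. Their images differ by $z'$ with
$$\|z'_{\mathcal U}\|\ge(a-\epsilon)\|z_{\mathcal U}\|\ge(b+\epsilon)\|z_{\mathcal U}\|\ge\|z'_{\mathcal V}\|.$$
Since $a-\epsilon>1$, two points that differ by a nonzero multiple of $w$ cannot both stay in the ball forever.

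The initial guesses whose histories stay in the ball form a closed set that meets each line parallel to $w$ at most once. By Fubini's theorem this set is null. Take $U$ small enough that $U^N$ lies in the ball. ∎

## Appendix C: Proof of Theorem 3

We prove that for almost every game, every equilibrium is regular and $\det H$ takes both signs as the task varies. Nonsingularity of $H$ implies that $D$ is injective. The remaining claims then follow from continuity and Theorem 2.

**Step 1: Parametrizing games by their equilibria.** Changing bases in the two weight spaces replaces $H$ by $R^\top HR$ with $R$ invertible. It also preserves null sets of games. We may therefore assume $\theta_k^*=e_1$, the first unit vector, so that $W_{k,1}=Q_k(\theta_k^*)$.

Let $\omega=(F,B_1,B_2,P_1,P_2,(W_{k,l})_{l\ge2})$ range over the whole Euclidean space of such tuples, with $P_k$ and $W_{k,l}$ symmetric. Define a polynomial map $\pi$ from $\omega$ to the game data by
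$$A=F+\sum_kB_kB_k^\top P_k,\qquad W_{k,1}=-F^\top P_k-P_kF-P_kB_kB_k^\top P_k. \tag{12}$$
By (1), every game together with any of its equilibria arises from some $\omega$. The domain and target of $\pi$ have the same dimension, so $\pi$ maps null sets to null sets.

It therefore suffices to prove the claim for equilibria whose $\omega$ lies outside a proper algebraic subset. By (2) and (3), $D$, $J$ and $E$ are rational in $\omega$.

**Step 2: A criterion for a sign change.** As $h\to0$, the form (7) tends to $\|B_k\Delta X\|^2$. So $H$ tends to the matrix $H_0(X)$ given by
$$(H_0(X)\nu)_{k,l}=\big\langle B_k(D_ke_l)X,\ B_k(E\nu)_kX\big\rangle,\qquad\nu\in\mathbb R^{2p}.$$
This formula makes sense for any $X$ with $n$ rows, and it is unchanged by appending zero columns.

Since $p\le m(n-m)$, we can fix orthonormal $Y_1,\dots,Y_p\in\mathbb R^{m\times(n-m)}$. Write $D_1e_1=[C'\ \ C'']$ with $C'$ of size $m\times m$. When $C'$ is invertible, set
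$$V=\begin{bmatrix}-C'^{-1}C''\\I\end{bmatrix},\qquad V'=\begin{bmatrix}C'^{-1}Y_1\\0\end{bmatrix}.$$
Then $(D_1e_1)(V+sV')=sY_1$, so row $(1,1)$ of $H_0(V+sV')$ is divisible by $s$. Consequently
$$\det H_0(V+sV')=s\det\widetilde H+O(s^2),$$
where $\widetilde H$ is $H_0(V)$ with row $(1,1)$ replaced by $\nu\mapsto\langle B_1Y_1,B_1(E\nu)_1V\rangle$.

If $\det\widetilde H\ne0$, both signs occur for small $s$. For either sign, append $m$ zero columns, perturb to an invertible $X$, and take $h$ small. This gives a task on which $\det H$ has that sign.

The function $\det\widetilde H$ is rational in $\omega$. It remains to find one $\omega$ at which the Lyapunov operator, $I-J$, $C'$ and $\widetilde H$ are all invertible. This point only certifies that rational functions are not identically zero, so it need not satisfy $W_{k,1}\succ0$.

**Step 3: A point where nothing vanishes.** Take
$$B_1=B_2=B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad F=-\operatorname{diag}\big(\tfrac14I_m,\ \tfrac34I_{n-m}\big).$$
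Choose symmetric matrices with top block rows
$$B^\top P_k=[\beta_kI\ \ Y_1],\qquad B^\top W_{k,l}=[0\ \ Y_l]\quad(l\ge2),$$
where $\beta_1=1$ and $\beta_2=\frac12$.

If a symmetric matrix has top block row $[Z'\ \ Z'']$, its image under $\operatorname{Lyap}$ has top block row $[2Z'\ \ Z'']$. By (12), $\operatorname{Lyap}(W_{k,1})=P_k-\operatorname{Lyap}(P_kBB^\top P_k)$. Thus $D_ke_1=[(\beta_k-2\beta_k^2)I\ \ (1-\beta_k)Y_1]$, and
$$D_1e_1=[-I\ \ 0],\qquad D_2e_1=[0\ \ \tfrac12Y_1],\qquad D_ke_l=[0\ \ Y_l]\quad(l\ge2).$$
In particular $C'=-I$, and $[S\ \ Z]V=Z$ for every gain $[S\ \ Z]$.

For symmetric $S$, formula (2) gives
$$J_k[S\ \ Z]=-[\,4\beta_kS\ \ \ \beta_kZ+SY_1\,].$$
Every matrix in the range of $D_k$ or $J_k$ has a symmetric left block. Hence any solution $\Delta_k=[S_k\ \ Z_k]$ of $\Delta=D\nu+J\Delta$ satisfies
$$S_1+4S_2=-\nu_{1,1}I,\qquad S_2+2S_1=0.$$
So $S_1=\frac17\nu_{1,1}I$ and $S_2=-\frac27\nu_{1,1}I$. The right blocks then satisfy
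$$
\begin{aligned}
Z_1+Z_2&=\tfrac27\nu_{1,1}Y_1+\sum_{l\ge2}\nu_{1,l}Y_l,\\
\tfrac12Z_1+Z_2&=\big(\tfrac12\nu_{2,1}-\tfrac17\nu_{1,1}\big)Y_1+\sum_{l\ge2}\nu_{2,l}Y_l.
\end{aligned}\tag{13}
$$
For $\nu=0$ these equations force $\Delta=0$. So $I-J$ is invertible, and in general $\Delta=E\nu$.

By (13), both $Z_k$ lie in the span of $Y_1,\dots,Y_p$. The equation $\widetilde H\nu=0$ says that $\langle Y_l,Z_k\rangle=0$ for all $k$ and $l$. It forces $Z_1=Z_2=0$, and (13) then gives $\nu=0$. Hence $\widetilde H$ is invertible. ∎

## Appendix D: Proof of Theorem 4

We use the following theorem of Sourour (1986). *Let $T$ be an invertible $q\times q$ matrix over a field, not a scalar multiple of $I$. If field elements $a_l,a_l'$ satisfy $\prod_{l=1}^q a_la_l'=\det T$, then $T=T_1T_2$ over that field, where $T_1$ has eigenvalues $a_1,\dots,a_q$ and $T_2$ has eigenvalues $a_1',\dots,a_q'$.*

By (3), $\operatorname{Im}D$ is $J$-invariant exactly when $\operatorname{Im}D=\operatorname{Im}E$. In that case $D=ET$ for an invertible $T$. Since $(I-J)D=DT$, the determinant in (9) is $\det T$.

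**Linearization.** For a shared rule, let $M=f_\xi$, $\Gamma=f_K$ and $C=g_\xi$ at the fixed point. Both memories receive the same input, so their difference evolves by $M$. On the invariant subspace where they agree, the gains vary by $JEC\,\delta\xi=(E-D)C\,\delta\xi$. The Jacobian is therefore block triangular, with diagonal blocks
$$M\qquad\text{and}\qquad M+\Gamma(E-D)C. \tag{14}$$

**Necessity.** Suppose the rule is robust. Both matrices in (14) are real with spectral radius below one, so $\det(I-M)$ and $\det(I-M-\Gamma(E-D)C)$ are positive.

Differentiating $f(\bar\xi(\theta),\kappa(\theta))=\bar\xi(\theta)$ and $g(\bar\xi(\theta))=\theta$ gives $(I-M)\bar\xi'=\Gamma E$ and $C\bar\xi'=I$. Thus $L=C(I-M)^{-1}\Gamma$ satisfies $LE=I$. By Sylvester's determinant identity,
$$0<\frac{\det(I-M-\Gamma(E-D)C)}{\det(I-M)}=\det\big(I-L(E-D)\big)=\det(LD).$$
If $D=ET$, then $LD=T$, so $\det T>0$. Hence (9) cannot hold.

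**Sufficiency.** Suppose (9) fails. We first find $L$ with $LE=I$ such that $T=LD$ has positive determinant and is either nonscalar or equal to $I$.

*Case 1: $\operatorname{Im}D=\operatorname{Im}E$.* Take any left inverse $L$ of $E$. Then $D=ET$ and $\det T>0$. If $T=sI$, then $JD=(1-s)D$. Since $JD$ is block off-diagonal and $D$ is block diagonal and nonzero, $s=1$.

*Case 2: $\operatorname{Im}D\ne\operatorname{Im}E$.* These subspaces have equal dimension, so they have a common complement. The left inverse $L_0$ of $E$ that vanishes on this complement makes $T_0=L_0D$ invertible. Choose a linear functional $\ell$ with $\ell E=0$ and $\ell D\ne0$. For $u\in\mathbb R^{2p}$, put $L=L_0+u\ell$. Then $LE=I$ and
$$\det(LD)=\det(T_0)\big(1+\ell DT_0^{-1}u\big),$$
which is positive on an open half-space of vectors $u$. Two distinct choices of $u$ give matrices $LD$ whose difference has rank one. Since $2p\ge2$, at most one choice gives a scalar matrix. Choose any other $u$ in the half-space.

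Now write $T=T_1T_2$, where both factors are real with positive eigenvalues. This is trivial for $T=I$ and follows from Sourour's theorem otherwise. Set $\Lambda=T_1^{-1}L$, so that $\Lambda E=T_1^{-1}$ and $\Lambda D=T_2$.

For Algorithm 1 we have $\bar\xi(\theta)=\theta$, and the blocks (14) are $I-\alpha\Lambda E$ and $I-\alpha\Lambda D$. Both have spectral radius below one for small $\alpha$. By continuity this remains true for all nearby true weights, so the rule is robust.

**The generic case.** If $D=ET$, then $G=HT$ with $G\succ0$, so $\det H$ has the same sign for every task. Appendix C shows that both signs occur at every equilibrium of almost every game in the dimensions of Theorem 3. For those games $\operatorname{Im}D\ne\operatorname{Im}E$, and (9) is absent. ∎
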